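\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage[T1]{fontenc}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\as}{\mathfrak{a}^\ast}
\newcommand{\PW}{\mathrm{PW}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp criteria for universal kernels on symmetric spaces of non-compact type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp criteria for universal kernels}
\institute{}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for an invariant positive-definite kernel $k$ on a symmetric space of non-compact type to be universal, without assuming integrability or the existence of a spectral density. A non-zero kernel is $\mathcal{C}_0$-universal as soon as the integral of $|k(o,\cdot)|^2$ over the ball of radius $R$ is $o(R)$, and on every such space this fails for $O(R)$. In rank one, and for radial spectra in any rank, the conditions are explicit: $\mathcal{C}_0$-universality is decided by the divergence of a Blaschke series, and universality on compact sets by the Beurling--Malliavin density of the spectrum. For general spectra in higher rank, we obtain a sufficient condition with the optimal exponential weight.
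\end{abstract}

\section{Introduction}
A kernel method can only learn those functions which are approximable from the reproducing kernel Hilbert space (RKHS) of its kernel. For a positive-definite kernel $k$ on a space $X$, this is the completion $\Hk$ of the span of the functions $k(x,\cdot)$ for the inner product determined by
\begin{equation*}
\langle k(x,\cdot),k(y,\cdot)\rangle_k=k(x,y).
\end{equation*}
One calls $k$ universal when $\Hk$ is dense in a prescribed function space. On Euclidean space, a translation-invariant kernel vanishing at infinity is $\mathcal{C}_0$-universal exactly when its spectral measure has full support \cite{carmeli,sfl}.

On symmetric spaces of non-compact type, the available results are sufficient conditions. Steinert, Said and Mostajeran \cite{ssm} proved $\mathcal{C}_c$- and $\mathcal{C}_0$-universality for kernels whose spectral density is bounded, almost everywhere positive, and $O(|\lambda|^{-2s})$ with $2s>\dim X$. Said, Da Costa, Steinert and Mostajeran \cite[Theorem 4.1]{sdsm} then showed that every non-zero integrable invariant kernel vanishing at infinity is $\mathcal{C}_0$-universal. This is the closest earlier result known to us. Particular families of kernels on hyperbolic spaces were treated by Guella \cite{guella}.

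The argument of \cite{sdsm} uses the analyticity of the spherical transform of the kernel, which is where integrability is needed. We use instead the analyticity of the transform of a function annihilating $\Hk$. This requires no integrability of $k$, and turns universality into a question about zero sets of holomorphic functions (Theorem \ref{criterion}). From there, we find the sharp decay threshold for automatic universality (Theorem \ref{decay}), which covers all square-integrable kernels. We then answer the zero-set question completely in rank one, and for radial spectra in every rank (Theorems \ref{blaschke} and \ref{radius}). For other spectra in higher rank, we do not obtain a geometric description of all the zero sets, but we determine their maximal exponential rate of growth (Theorem \ref{area}).

The space $X$ will have no Euclidean factor. By the Euclidean criterion recalled above, this restriction is essential. For covariance matrices, it amounts to fixing the determinant.

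\section{Background and Notation} \label{background}

\subsection{Kernels via spectral measures}

Let $X=G/K$ be a symmetric space of non-compact type, of dimension $n$ and rank $r$. Here $G$ is the identity component of the isometry group, $K$ is the stabiliser of a point $o$, and the metric comes from the Killing form. We write $dx$ for the volume measure and $X_R$ for the closed ball of radius $R$ about $o$. The symbols $\mathfrak{a}$, $\mathfrak{a}_+$, $W$, $\rho$ and $B=K/M$ have their usual meaning \cite{gga}. On $\as_\C$, the complex bilinear extension of the inner product is $\langle\cdot,\cdot\rangle$ and the Hermitian norm is $|\cdot|$. Positive constants $c,C$ may change from line to line.

The convex hull of $W\rho$ is the unit ball of a norm $\|\cdot\|_\rho$ on $\as$. It satisfies $\|\rho\|_\rho=1$ and $|\eta|\le|\rho|\,\|\eta\|_\rho$. For $0<\gamma\le1$, put
\begin{equation*}
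T_\gamma=\{\lambda\in\as_\C:\ \|\Im\lambda\|_\rho<\gamma\}.
\end{equation*}
Let $e(x,\lambda,b)=e^{(i\lambda+\rho)(A(x,b))}$, where $A(x,b)\in\mathfrak{a}$ is the horocycle bracket, so that $|A(x,b)|\le d(o,x)$. The spherical functions and their kernels are
\begin{equation*}
\phi_\lambda(x)=\int_B e(x,\lambda,b)\,db,\qquad \Phi_\lambda(g\cdot o,h\cdot o)=\phi_\lambda(g^{-1}h\cdot o).
\end{equation*}
We use the following standard facts \cite{gv,gga}. The function $\phi_\lambda$ is entire in $\lambda$, and $\phi_\lambda=\phi_{\lambda'}$ if and only if $\lambda'\in W\lambda$. It satisfies $\Delta\phi_\lambda=-(\langle\lambda,\lambda\rangle+|\rho|^2)\phi_\lambda$. It is bounded exactly when $\lambda\in\overline{T_1}$, and then $|\phi_\lambda|\le1$. Moreover,
\begin{align}
\int_K\Phi_\lambda(x,\kappa\cdot y)\,d\kappa&=\Phi_\lambda(x,o)\,\phi_\lambda(y), \label{product}\\
\Phi_\lambda(x,y)&=\int_B\overline{e(x,\lambda,b)}\,e(y,\lambda,b)\,db &&(\lambda\in\as), \label{addition}\\
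|\phi_\lambda(\exp H\cdot o)|&\le C(1+|H|)^{n}\,e^{(\|\Im\lambda\|_\rho-1)\rho(H)} &&(H\in\overline{\mathfrak{a}_+}). \label{phibound}
\end{align}
On $\mathfrak{a}_+$ one has $\rho(H)\ge c|H|$, and the density of $dx$ in polar coordinates is at most $Ce^{2\rho(H)}$.

From now on, a \emph{kernel} is a non-zero, continuous, $G$-invariant, positive-definite kernel on $X$ (Gram matrices are positive semidefinite). Let $\Omega$ be the set of $\lambda$ for which $\Phi_\lambda$ is a kernel. It is closed, and $\as\subset\Omega\subset\overline{T_1}$. By the Bochner--Godement theorem \cite{vandijk}, the formula
\begin{equation} \label{godement}
k(x,y)=\int_\Omega\Phi_\lambda(x,y)\,d\mu(\lambda)
\end{equation}
gives a bijection between kernels and non-zero finite positive $W$-invariant measures $\mu$ on $\Omega$.

\begin{definition}
The spectrum of $k$ is $S=\operatorname{supp}\mu$. The kernel is tempered if $S\subset\as$.
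\end{definition}

Every non-empty closed $W$-invariant subset of $\as$ is the spectrum of a tempered kernel. The kernels covered by \cite{sdsm,ssm} on $X$ are tempered, with $\mu$ absolutely continuous.

\subsection{The spherical transform}

For a $K$-invariant function $f$, put $\hat f(\lambda)=\int_Xf(x)\phi_\lambda(x)\,dx$. This differs from the usual convention by the sign of $\lambda$. For $1\le q<2$, the transform is defined on $\as$ and is injective on $K$-invariant functions in $L^q(X)$. The Plancherel formula reads $\|f\|_{L^2(X)}=\|\hat f\|_{L^2(\nu)}$, where $d\nu=|\mathbf{c}(\lambda)|^{-2}d\lambda$ on $\as$, suitably normalised. If $\varpi(\lambda)$ is the product of the $\langle\alpha,\lambda\rangle$ over the indivisible positive roots $\alpha$, the Gindikin--Karpelevich formula gives
\begin{equation} \label{cbound}
c\,\varpi(\lambda)^2(1+|\lambda|)^{-n}\le|\mathbf{c}(\lambda)|^{-2}\le C(1+|\lambda|)^n .
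\end{equation}

Let $\PW_R$ be the space of $W$-invariant entire functions $F$ on $\as_\C$ such that $|F(\lambda)|\le C_N(1+|\lambda|)^{-N}e^{R|\Im\lambda|}$ for all $N$, and let $\PW=\bigcup_{R>0}\PW_R$. The Paley--Wiener theorem \cite[Chapter IV, Theorem 7.1]{gga} identifies $\PW_R$ with the transforms of smooth $K$-invariant functions supported in $X_R$. We also need its $L^q$ counterpart.

\begin{proposition}[Trombi--Varadarajan \cite{tv}, Anker \cite{anker}] \label{schwartz}
Let $1\le q<2$ and $\gamma=2/q-1$. Let $F$ be $W$-invariant and holomorphic on $T_\gamma$. Assume that $F$ and all its derivatives extend continuously to $\overline{T_\gamma}$ and are $O((1+|\lambda|)^{-N})$ there for every $N$. Then $F=\hat f$ for some $K$-invariant $f\in L^q(X)$.
\end{proposition}

\subsection{The Beurling--Malliavin density}

A sequence of disjoint bounded intervals $I_j\subset\R$ is \emph{long} if
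\begin{equation*}
\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty.
\end{equation*}
For a locally finite $Y\subset\R$, let $D^\ast(Y)\in[0,\infty]$ be the supremum of those $d$ for which some long sequence satisfies $\#(Y\cap I_j)\ge d|I_j|$ for all $j$.

\begin{proposition}[Beurling--Malliavin \cite{bm,koosis}] \label{bmthm}
The number $\pi D^\ast(Y)$ is the infimum of those $R>0$ for which some entire function $g\not\equiv0$ vanishes on $Y$ and satisfies $|g(z)|\le C(1+|z|)^Ne^{R|\Im z|}$ for some $C,N$. Here $\inf\emptyset=\infty$.
\end{proposition}

\section{Main results} \label{main}

\subsection{A spectral criterion}

Write $E_p=L^p(X)$ for $2<p<\infty$, and $E_\infty=\mathcal{C}_0(X)$. Throughout,
\begin{equation*}
\frac1p+\frac1q=1,\qquad \gamma=1-\frac2p,\qquad a=\gamma|\rho| .
\end{equation*}

\begin{definition}
A kernel is $\mathcal{C}_c$-universal if $\Hk$ is dense in $\mathcal{C}(X)$ for uniform convergence on compact sets. It is $E_p$-universal if $\Hk$ is a dense subspace of $E_p$. It is $\infty$-admissible if $k(o,\cdot)\in\mathcal{C}_0(X)$, and $p$-admissible, for $2<p<\infty$, if it is tempered.
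\end{definition}

Thus $E_\infty$-universality is $\mathcal{C}_0$-universality, for which $\infty$-admissibility is plainly necessary. By (\ref{phibound}), a tempered kernel is $p$-admissible for all $2<p\le\infty$.

\begin{theorem} \label{criterion}
Let $k$ be a kernel with spectrum $S$.
\begin{enumerate}
\item[(a)] $k$ is $\mathcal{C}_c$-universal if and only if no non-zero element of $\PW$ vanishes on $S$.
\item[(b)] Let $2<p\le\infty$ and let $k$ be $p$-admissible. Then $k$ is $E_p$-universal if and only if no non-zero $K$-invariant $f\in L^q(X)$ has $\hat f=0$ on $S$.
\end{enumerate}
\end{theorem}

In particular, $\mathcal{C}_0$-universality implies $\mathcal{C}_c$-universality. The proof combines the duality argument of the Euclidean theory \cite{carmeli,mxz,sfl} with averaging over $K$, a device familiar from the study of mean-periodic functions \cite{bagchi}. The criterion is useful because of the following form of the classical analyticity of spherical transforms.

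\begin{lemma} \label{growth}
Let $f\in L^q(X)$ be $K$-invariant and non-zero. Then $\hat f$ is holomorphic on $T_\gamma$, and bounded if $q=1$. For every multi-index $\alpha$ there are $C,N$ with
\begin{equation*}
|\partial^\alpha\hat f(\lambda)|\le C(\gamma-\|\Im\lambda\|_\rho)^{-N}\qquad(\lambda\in T_\gamma).
\end{equation*}
The zero set of $\hat f$ in $\as$ is covered by countably many smooth hypersurfaces (points, if $r=1$).
\end{lemma}

\subsection{The decay threshold for automatic universality}

We measure the decay of a kernel through
\begin{equation*}
I_k(R)=\int_{X_R}|k(o,x)|^2\,dx .
\end{equation*}

\begin{theorem} \label{decay}
If $\liminf_{R\to\infty}I_k(R)/R=0$, then $k$ is $\mathcal{C}_0$-universal, $\mathcal{C}_c$-universal, and $L^p$-universal for every $2<p<\infty$. On every $X$ there is a tempered kernel with $I_k(R)=O(R)$ which has none of these properties.
\end{theorem}

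Kernels are bounded, so $I_k$ is bounded when $k$ is integrable. It is also bounded under the hypotheses of \cite{ssm}. Hence Theorem \ref{decay} contains \cite[Theorem 4.1]{sdsm} and the $\mathcal{C}_c$- and $\mathcal{C}_0$-universality results of \cite{ssm}. The threshold is modelled on the Euclidean estimates of Agmon and H\"ormander \cite{ah}. For eigenfunctions on $X$, related averages over balls are studied in \cite{ganguly,kaizuka,strichartz}.

\subsection{Rank one and radial spectra}

For $\lambda\in\Omega$, the function $\Re\phi_\lambda$ is maximal at $o$, and $\Im\phi_\lambda$ is odd along geodesics through $o$. So $\Delta\phi_\lambda(o)$ is real and non-positive, that is, $\langle\lambda,\lambda\rangle\in[-|\rho|^2,\infty)$. The Laplace eigenvalues present in $k$ are therefore recorded by the set
\begin{equation*}
\Lambda=\big\{z\in[0,\infty)\cup i(0,|\rho|]:\ z^2=\langle\lambda,\lambda\rangle\text{ for some }\lambda\in S\big\}.
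\end{equation*}

\begin{definition}
The spectrum $S$ is radial if $r=1$, or if $S$ is a union of spheres in $\as$ centred at $0$.
\end{definition}

The next two theorems thus characterise $\mathcal{C}_0$- and $\mathcal{C}_c$-universality for all kernels on the real, complex, quaternionic and octonionic hyperbolic spaces. A sum of uncountably many positive terms is understood to be infinite.

\begin{theorem} \label{blaschke}
Let $2<p\le\infty$ and let $k$ be $p$-admissible, with radial spectrum. Then $k$ is $E_p$-universal if and only if
\begin{equation} \label{series}
\sum_{t\in\Lambda\cap\R}e^{-\pi t/(2a)}+\sum_{\tau>0,\ i\tau\in\Lambda}(a-\tau)=\infty .
\end{equation}
Condition (\ref{series}) remains necessary when the spectrum is not radial.
\end{theorem}

The second sum accounts for the complementary series, and is empty unless $p=\infty$. Next, put $D=\infty$ if $\Lambda$ has an accumulation point in $\C$. Otherwise, put $D=D^\ast\big((\Lambda\cup-\Lambda)\cap\R\big)$.

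\begin{theorem} \label{radius}
If $R>\pi D$, the restriction of $\Hk$ to $X_R$ is not dense in $\mathcal{C}(X_R)$. If $0<R<\pi D$ and the spectrum is radial, it is dense. In particular, a kernel with radial spectrum is $\mathcal{C}_c$-universal if and only if $D=\infty$.
\end{theorem}

\subsection{General spectra in higher rank}

Let $\omega$ be the $(r-1)$-dimensional Hausdorff measure on $\as$. Without any symmetry of the spectrum, the series (\ref{series}) has the following substitute.

\begin{theorem} \label{area}
Let $r\ge2$ and $k(o,\cdot)\in\mathcal{C}_0(X)$. If
\begin{equation} \label{areacond}
\int_{S\cap\as}(1+|\lambda|)^{-r}\,e^{-\frac\pi2\|\lambda\|_\rho}\,d\omega(\lambda)=\infty,
\end{equation}
then $k$ is $\mathcal{C}_0$-universal. On every $X$ of rank $r\ge2$, this becomes false if $\pi/2$ is replaced by a smaller positive constant.
\end{theorem}

\section{Examples} \label{examples}

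\subsection{Kernels with a spectral density}

Let $d\mu=\psi\,d\nu$, where $\psi\ge0$ is any non-zero $W$-invariant element of $L^1(\nu)$. Then $S$ has positive Lebesgue measure. By Theorem \ref{criterion} and Lemma \ref{growth}, the kernel is $\mathcal{C}_c$-universal and $E_p$-universal for all $2<p\le\infty$. For instance, one may truncate the heat or Mat\'ern density to a ball about $0$, however small. The resulting kernels are not integrable, since their densities are not analytic. By Plancherel's formula, they are not $L^2$-universal either. So positivity of $\psi$ is needed for the $L^2$ theorem of \cite{ssm}, but for no $p>2$.

\subsection{Kernels with singular spectrum}

Take a radial spectrum with $\Lambda=\{\beta\log j:j\ge1\}$, where $\beta>0$. The long sequence $(2^j,2^{j+1})$ shows that $D=\infty$, so $k$ is $\mathcal{C}_c$-universal. By Theorem \ref{blaschke},
\begin{equation*}
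k\text{ is $E_p$-universal}\iff \beta\le\frac2\pi\Big(1-\frac2p\Big)|\rho| .
\end{equation*}
Hence these notions of universality are pairwise distinct on every $X$. If instead $\Lambda=\{\beta j:j\ge0\}$, then $D=1/\beta$. The kernel is then universal on balls of radius less than $\pi/\beta$, and on no ball of radius greater than $\pi/\beta$.

A spectrum can also be very small and still give universality. In linear coordinates on $\as$, let $\lambda_j=(e^{-j},e^{-j^2},\dots,e^{-j^r})$. Every non-zero analytic germ $F$ at $0$ satisfies $|F(\lambda_j)|\ge e^{-Cj^r}$ for large $j$. This follows by induction on $r$, after writing $F(x)=x_r^m\big(F_1(x_1,\dots,x_{r-1})+O(x_r)\big)$ with $F_1\not\equiv0$. So any kernel with the countable compact spectrum $\{0\}\cup\bigcup_jW\lambda_j$ is $\mathcal{C}_0$-universal, whereas a kernel whose spectrum is a single sphere is not. In particular, (\ref{areacond}) is not necessary.

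\section{Proofs} \label{proofs}

\begin{proof}[of Theorem \ref{criterion}]
Let $E=\mathcal{C}(X)$ in case (a), and $E=E_p$ in case (b). We first check that $\Hk$ embeds continuously in $E$. For $\mathcal{C}(X)$ and $\mathcal{C}_0(X)$, this follows from $\|h\|_\infty\le k(o,o)^{1/2}\|h\|_k$.

Let $p<\infty$, and let $U$ be the unitary representation of $G$ on $\Hk$ by translations. The vector $k_o=k(o,\cdot)$ is cyclic, and $h(g\cdot o)=\langle h,U(g)k_o\rangle_k$ for $h\in\Hk$. By (\ref{phibound}), $k_o\in L^{2+\epsilon}(X)$ for all $\epsilon>0$, so $U$ is weakly contained in the regular representation \cite[Theorem 1]{chh}. The Kunze--Stein inequality $\|u*v\|_2\le C\|u\|_q\|v\|_2$ on $G$ \cite{cowling} then gives $\|U(u)\|\le C\|u\|_q$ for $u\in\mathcal{C}_c(G)$. By duality, $\|h\|_p\le C\|h\|_k$.

The dual of $E$ consists of the compactly supported measures, the finite measures, or the measures with density in $L^q(X)$, according to the case. By the Hahn--Banach theorem, $\Hk$ is dense in $E$ if and only if
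\begin{equation*}
V=\Big\{\sigma\in E':\ \int_Xk(x,y)\,d\sigma(y)=0\text{ for all }x\in X\Big\}
\end{equation*}
is zero. Since $k$ is invariant, $V$ is stable under translations. By Fubini's theorem, it is also stable under averaging over $K$ and under $\sigma\mapsto\int_Gu(g)\,g_\ast\sigma\,dg$, where $u\in\mathcal{C}_c^\infty(G)$.

Suppose $0\ne\sigma\in V$. Taking $u$ in an approximate identity gives a non-zero element of $V$ with a smooth density. Translate this density so that it is non-zero at $o$, and average it over $K$, which preserves its value at $o$. The result is a non-zero $K$-invariant function $f\in V$. It lies in $\mathcal{C}_c^\infty(X)$ in case (a), and in $L^q(X)$ in case (b).

It remains to decide when such a $K$-invariant $f$ belongs to $V$. Put $p=\infty$ in case (a). In all cases $\sup_{\lambda\in S}\|\phi_\lambda\|_p<\infty$, which justifies the uses of Fubini's theorem below, and $\hat f$ is continuous on $S$ by dominated convergence. From (\ref{product}) and (\ref{godement}),
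\begin{equation} \label{key}
\int_Xk(x,y)f(y)\,dy=\int_S\overline{\phi_\lambda(x)}\,\hat f(\lambda)\,d\mu(\lambda).
\end{equation}
So $\hat f=0$ on $S$ implies $f\in V$. Conversely, if $f\in V$, integrating (\ref{key}) against $\overline{f(x)}\,dx$ gives $\int|\hat f|^2d\mu=0$, and so $\hat f=0$ on $S$. This proves (b), and (a) follows from the Paley--Wiener theorem. \qed
\end{proof}

\begin{proof}[of Lemma \ref{growth}]
Let $\lambda\in T_\gamma$ and $\delta=\gamma-\|\Im\lambda\|_\rho$. If $p=\infty$, then $|\phi_\lambda|\le1$. If $p<\infty$, then (\ref{phibound}) and the identity $p(\|\Im\lambda\|_\rho-1)+2=-p\delta$ give
\begin{equation*}
\|\phi_\lambda\|_p^p\le C\int_{\mathfrak{a}_+}(1+|H|)^{np}e^{-p\delta\rho(H)}\,dH\le C\delta^{-np-r}.
\end{equation*}
H\"older's inequality and Morera's theorem show that $\hat f$ is holomorphic, with the stated bound. Cauchy's estimates on polydiscs of radius $c\delta$ give the bounds on its derivatives.

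By injectivity, $\hat f\not\equiv0$, so it vanishes to finite order at each point of $\as$. Every real zero therefore lies in one of the sets $\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\ne0\}$, where $u$ is the real or imaginary part of $\hat f|_{\as}$. These sets are smooth hypersurfaces. \qed
\end{proof}

\begin{proof}[of Theorem \ref{decay}]
If $F=\hat u\in\PW_R$, then $\int F\,d\mu=\int_Xu(x)k(o,x)\,dx$. The Cauchy--Schwarz inequality and the Plancherel formula yield
\begin{equation} \label{test}
\Big|\int F\,d\mu\Big|\le\|F\|_{L^2(\nu)}\,I_k(R)^{1/2}\qquad(F\in\PW_R).
\end{equation}
The transform $F^\dagger$ of $g\cdot o\mapsto\overline{u(g^{-1}\cdot o)}$ also belongs to $\PW_R$, and $F^\dagger=\overline F$ on $\Omega$. Fix $R_j\to\infty$ with $I_k(R_j)/R_j\to0$.

\smallskip\noindent\emph{Step 1: $k$ is tempered.} We use high powers, as in \cite{chh}. Let $F\in\PW_R$ satisfy $|F|\le1$ on $\as$, and let $m_j=\lfloor R_j/(2R)\rfloor$. For large $j$, applying (\ref{test}) to $(FF^\dagger)^{m_j}\in\PW_{R_j}$ gives
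\begin{equation*}
\int|F|^{2m_j}\,d\mu\le\|F\|_{L^2(\nu)}\,R_j^{1/2}.
\end{equation*}
If $|F|>1$ at some point of $S$, the left-hand side would grow exponentially in $R_j$. Hence $|F(\lambda_0)|\le\sup_{\as}|F|$ for all $\lambda_0\in S$ and $F\in\PW$.

The algebra $\PW|_{\as}$ is closed under conjugation, separates $W$-orbits and has no common zero. By the Stone--Weierstrass theorem, it is dense in $\mathcal{C}_0(\as/W)$. Evaluation at $\lambda_0\in S$ thus extends to a non-zero character of $\mathcal{C}_0(\as/W)$, which must be evaluation at some $\lambda_1\in\as$. Then $\phi_{\lambda_0}=\phi_{\lambda_1}$, so $\lambda_0\in W\lambda_1\subset\as$.

\smallskip\noindent\emph{Step 2: $\mu$ gives no mass to smooth hypersurfaces.} It suffices to show $\mu(L)=0$ when $L$ is the union of the $W$-translates of a compact piece of a smooth hypersurface. For $R\ge1$, the $1/R$-neighbourhood $L_R$ of $L$ has Lebesgue measure at most $C/R$. Choose a non-zero $\chi\in\PW_1$ of the form $FF^\dagger$, so that $\chi\ge0$ on $\as$, and set
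\begin{equation*}
F_R(\lambda)=R^r\int_{L_R}\chi\big(R(\lambda-\xi)\big)\,d\xi .
\end{equation*}
Then $F_R\in\PW_R$. On $\as$ we have $0\le F_R\le\int\chi$, and on $L$ we have $F_R\ge\int_{|\xi|<1}\chi>0$. The sets $L_R$ are uniformly bounded and $\chi$ decreases rapidly, so (\ref{cbound}) gives
\begin{equation*}
\|F_R\|^2_{L^2(\nu)}\le C\int_{\as}F_R(\lambda)(1+|\lambda|)^n\,d\lambda\le C/R .
\end{equation*}
By Step 1 and (\ref{test}), $\mu(L)\le C\int F_{R_j}\,d\mu\le C\,(I_k(R_j)/R_j)^{1/2}\to0$.

Since $\mu\ne0$, the set $S$ cannot be covered by countably many smooth hypersurfaces. Theorem \ref{criterion} and Lemma \ref{growth} now give the first assertion.

\smallskip\noindent\emph{Step 3: sharpness.} Let $d\mu=\varpi^2\,d\omega$ on the unit sphere of $\as$, where $\omega$ is the counting measure if $r=1$. Choose $\chi\in\PW_1$ with no zero on this sphere, for example the transform of a non-negative $K$-invariant bump supported close to $o$. The non-zero function $(\langle\lambda,\lambda\rangle-1)\chi(\lambda)$ lies in $\PW$ and vanishes on $S$. By Theorem \ref{criterion}, $k$ has none of the stated universality properties.

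Let $R\ge1$, let $u$ be smooth, $K$-invariant and supported in $X_R$, and put $Q=\hat u\,\varpi\,\chi$. Write $\|\cdot\|$ for the norm of $L^2(\as,d\lambda)$. By (\ref{cbound}), $\|Q\|\le C\|u\|_2$. The Euclidean Fourier transform of $Q$ is supported in the ball of radius $R+1$, so $\|\nabla Q\|\le(R+1)\|Q\|$. The divergence theorem, applied to the field $|Q(\lambda)|^2\lambda$ on the unit ball, gives
\begin{equation*}
\int_{|\lambda|=1}|Q|^2\,d\omega\le C\big(\|Q\|^2+\|Q\|\,\|\nabla Q\|\big)\le CR\,\|u\|_2^2 .
\end{equation*}
Consequently,
\begin{equation*}
\Big|\int_Xu(x)k(o,x)\,dx\Big|=\Big|\int_{|\lambda|=1}Q\,\varpi\,\chi^{-1}\,d\omega\Big|\le CR^{1/2}\|u\|_2 .
\end{equation*}
Such functions $u$ are dense among the $K$-invariant elements of $L^2(X_R)$, and $k(o,\cdot)$ is $K$-invariant. Hence $I_k(R)\le CR$. \qed
\end{proof}

The proofs of Theorems \ref{blaschke} and \ref{radius} use a reduction to one variable along the direction $v=\rho/|\rho|$. Note that $zv\in T_\gamma$ exactly when $|\Im z|<a$.

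\begin{lemma} \label{slice}
Let $F\not\equiv0$ be holomorphic on $T_\gamma$. There is a function
\begin{equation} \label{gform}
g(z)=\sum_{|\alpha|\le l}c_\alpha\,z^{|\alpha|}\,(\partial^\alpha F)(zv),\qquad|\Im z|<a,
\end{equation}
with constant coefficients $c_\alpha$, such that $g\not\equiv0$, and $g(\pm t)=0$ whenever $F$ vanishes on the sphere $\{\lambda\in\as:|\lambda|=t\}$. If $r=1$, one may take $g(z)=F(zv)$.
\end{lemma}

\begin{proof}
The case $r=1$ is clear. Let $r\ge2$. For a skew-symmetric operator $J$ on $\as$ and $l\ge0$, put
\begin{equation*}
g_{J,l}(z)=\frac{d^l}{d\tau^l}\Big|_{\tau=0}F(z\,e^{\tau J}v).
\end{equation*}
This has the form (\ref{gform}) and the required zeros. Suppose all the $g_{J,l}$ vanish identically. For real $t$, the function $\tau\mapsto F(te^{\tau J}v)$ is then real-analytic on $\R$ with zero Taylor series at $0$, so it is zero. The points $te^{\tau J}v$ fill $\as$, which forces $F\equiv0$, a contradiction. \qed
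\end{proof}

\begin{proof}[of Theorem \ref{blaschke}]
\emph{Sufficiency.} Suppose $S$ is radial and $k$ is not $E_p$-universal. Theorem \ref{criterion} and Lemmas \ref{growth} and \ref{slice} give a holomorphic $g\not\equiv0$ on the strip $|\Im z|<a$ which vanishes on $\Lambda\setminus\{ia\}$ and satisfies
\begin{equation*}
|g(z)|\le C(1+|z|)^l(a-|\Im z|)^{-N}.
\end{equation*}
The odd function $\tanh(\pi z/(4a))$ maps the strip conformally onto the unit disc. So $g(z)g(-z)=Q(w)$, where $w=\tanh^2(\pi z/(4a))$ and $Q\not\equiv0$ is holomorphic on the disc. Writing $\pi z/(2a)=x+iy$, we have
\begin{equation} \label{dist}
1-|w|=\frac{2\cos y}{\cosh x+\cos y}\asymp(a-|\Im z|)\,e^{-\pi|\Re z|/(2a)} .
\end{equation}
Hence $|Q(w)|\le C(1-|w|^2)^{-m}$ for some integer $m\geq0$. Also, $z\mapsto w$ maps $\Lambda\setminus\{ia\}$ injectively into the set of zeros of $Q$ in $(-1,1)$.

These real zeros satisfy the Blaschke condition, a fact going back to Shapiro and Shields \cite{shapiro}. Indeed, on the disc $|w-\frac12|<\frac12$ one has $|1-w|^2\le1-|w|^2$, so $(1-w)^{2m}Q(w)$ is bounded there. Blaschke's theorem for that disc shows that $\sum(1-|w|)$ converges over the zeros in $[\frac12,1)$. The same argument applies to $(-1,-\frac12]$, and there are finitely many zeros in between. By (\ref{dist}), the series (\ref{series}) converges.

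\smallskip\noindent\emph{Necessity.} Let $S$ be arbitrary, and suppose the series (\ref{series}) converges. Put $s(z)=\cosh(\pi z/(2a))$, which is non-negative on $\Lambda$, and let $(s_j)$ list its non-zero values on $\Lambda$. Since $1/s(t)\le2e^{-\pi t/(2a)}$ and $s(i\tau)\le\pi(a-\tau)/(2a)$,
\begin{equation*}
\sum_j\frac{s_j}{1+s_j^2}\le\sum_j\min(s_j,s_j^{-1})<\infty .
\end{equation*}
We damp a Blaschke product to make it smooth up to the boundary, a classical device (compare \cite{caughran}). Let
\begin{equation*}
\Psi(s)=\exp\big(-s^{1/2}-s^{-1/2}\big)\prod_{s_j\le1}\frac{s-s_j}{s+s_j}\prod_{s_j>1}\frac{s_j-s}{s_j+s}.
\end{equation*}
This is holomorphic on $\C\setminus(-\infty,0]$, and its zeros there are exactly the $s_j$.

Let $\zeta\ne0$ with $\Re\zeta\ge0$, and put $\delta=\frac12\min(1,|\zeta|^2)\le\frac12|\zeta|$. If $|s-\zeta|\le\delta$, then $\frac12|\zeta|\le|s|\le\frac32|\zeta|$, $|\arg s|\le2\pi/3$ and $\Re s\ge-\delta$. It follows that $|s+s_j|^2\ge\frac12(|s|^2+s_j^2)\ge\frac\delta4(1+s_j^2)$, and so
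\begin{equation*}
\Big|\frac{s-s_j}{s+s_j}\Big|^2=1-\frac{4s_j\Re s}{|s+s_j|^2}\le1+\frac{16s_j}{1+s_j^2}.
\end{equation*}
The products are therefore bounded on this disc, uniformly in $\zeta$. Since also $\Re s^{\pm1/2}\ge\frac14|\zeta|^{\pm1/2}$, Cauchy's estimates give
\begin{equation} \label{flat}
|\Psi^{(l)}(\zeta)|\le C_l\,\delta^{-l}\exp\big(-\tfrac14|\zeta|^{1/2}-\tfrac14|\zeta|^{-1/2}\big).
\end{equation}
Thus $\Psi$ and its derivatives extend continuously to $\Re\zeta\ge0$, with value $0$ at $0$, and decrease faster than any power of $|\zeta|$.

Now define $\theta(\lambda)=s(z)$, where $z^2=\langle\lambda,\lambda\rangle$. Since $s$ is even, $\theta$ is entire and $W$-invariant. For $\lambda=\xi+i\eta$, we have $|z|\le|\lambda|$ and $\Re z^2=|\xi|^2-|\eta|^2$. These imply
\begin{equation} \label{root}
|\Im z|\le|\eta|,\qquad|\Re z|\ge|\xi|-|\eta| .
\end{equation}
On $T_\gamma$ one has $|\eta|<a$. So $\Re\theta>0$ on $T_\gamma$, and $\Re\theta\ge0$ on $\overline{T_\gamma}$. On the closed tube, (\ref{root}) also gives
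\begin{equation*}
1+|\theta(\lambda)|\ge\cosh\big(\pi\Re z/(2a)\big)\ge c\,e^{\pi|\lambda|/(2a)}.
\end{equation*}
On the other hand, $|\theta(\lambda)|\le e^{\pi|\lambda|/(2a)}$ on all of $\as_\C$. By Cauchy's estimates, every derivative of $\theta$ is $O(1+|\theta|)$ on $\overline{T_\gamma}$, and so is $|\lambda|$.

The chain rule and (\ref{flat}) now show that $F=\Psi\circ\theta$ satisfies the hypotheses of Proposition \ref{schwartz}. Hence $F=\hat f$ on $T_\gamma$ for a $K$-invariant $f\in L^q(X)$. If $q=1$, the equality extends to $\overline{T_1}$ by continuity, so it holds on $S$ in all cases. We have $f\ne0$ because $\theta(\as)=[1,\infty)$, and $F=0$ on $S$ because $\theta(S)\subset\{0\}\cup\{s_j\}$. By Theorem \ref{criterion}, $k$ is not $E_p$-universal. \qed
\end{proof}

\begin{proof}[of Theorem \ref{radius}]
Let $R>\pi D$. Then $\Lambda\setminus\R$ is finite. Apply Proposition \ref{bmthm} to $(\Lambda\cup-\Lambda)\cap\R$, with a type smaller than $R$. Multiply the resulting function by a polynomial and by the Fourier transform of a smooth bump of small support. This gives an entire $g\not\equiv0$ which vanishes on $\Lambda\cup-\Lambda$ and satisfies
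\begin{equation*}
|g(z)|\le C_N(1+|z|)^{-N}e^{R|\Im z|}\quad\text{for all }N.
\end{equation*}
Replacing $g$ by $g(z)+g(-z)$, or by $zg(z)$ if $g$ is odd, we may assume it is even. Put $F(\lambda)=g(z)$, where $z^2=\langle\lambda,\lambda\rangle$. From (\ref{root}) and $|\lambda|^2=\Re z^2+2|\eta|^2$,
\begin{equation*}
1+|\lambda|\le C(1+|z|)\big(1+|\eta|-|\Im z|\big).
\end{equation*}
Every power of the last factor is $O(e^{R(|\eta|-|\Im z|)})$, so $F\in\PW_R$. Thus $F=\hat f$ with $f\ne0$ supported in $X_R$. Since $F=0$ on $S$, (\ref{key}) shows that $f$ annihilates $\Hk$. This proves the first assertion.

Now let $S$ be radial, and suppose a non-zero measure $\sigma$ on $X_R$ annihilates $\Hk$. We must show $R\ge\pi D$. Since $k$ is not $\mathcal{C}_c$-universal, Theorem \ref{criterion} and Lemma \ref{slice} give a non-zero entire function vanishing on $\Lambda$. So $\Lambda$ has no accumulation point.

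The function $\lambda\mapsto\iint\Phi_\lambda(x,y)\,d\overline\sigma(x)\,d\sigma(y)$ is continuous and non-negative on $\Omega$. Its $\mu$-integral is zero, so it vanishes on $S$. By (\ref{addition}), for real $\lambda$ it equals $\int_B|F_b(\lambda)|^2\,db$, where
\begin{equation*}
F_b(\lambda)=\int_{X_R}e(y,\lambda,b)\,d\sigma(y).
\end{equation*}
By continuity in $b$, every $F_b$ vanishes on $S\cap\as$. The Helgason--Fourier transform is injective on compactly supported measures \cite[Chapter III]{gass}, so some $F_b$ is not identically zero. This $F_b$ is entire, and each of its derivatives is $O(e^{R|\Im\lambda|})$. Lemma \ref{slice} gives an entire $g\not\equiv0$, vanishing on $(\Lambda\cup-\Lambda)\cap\R$, with $|g(z)|\le C(1+|z|)^le^{R|\Im z|}$. Proposition \ref{bmthm} yields $R\ge\pi D$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{area}]
Suppose $k$ is not $\mathcal{C}_0$-universal. By Theorem \ref{criterion} and Lemma \ref{growth}, there is a holomorphic $F\not\equiv0$ on $T_1$, with $|F|\le1$, whose real zero set $Z$ contains $S\cap\as$. Choose affinely independent points $\xi_0,\dots,\xi_r\in\as\setminus Z$.

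For a unit vector $u\in\as$, the function $z\mapsto F(\xi_j+zu)$ is holomorphic on the strip $|\Im z|<1/\|u\|_\rho$. Transfer it to the unit disc by $w=\tanh(\pi z\|u\|_\rho/4)$. By Jensen's formula, its zeros satisfy $\sum(1-|w|)\le\log(1/|F(\xi_j)|)$. Since $1-\tanh x\ge e^{-2x}$ for $x\ge0$,
\begin{equation} \label{jensen}
\sum_{t>0,\ \xi_j+tu\in Z}e^{-\frac\pi2\|tu\|_\rho}\le\log\frac1{|F(\xi_j)|}.
\end{equation}

By Lemma \ref{growth}, $Z$ is a countable disjoint union of Borel subsets of smooth hypersurfaces. Let $\mathbf{n}(\lambda)$ be a corresponding unit normal. On each piece, the map $\lambda\mapsto(\lambda-\xi_j)/|\lambda-\xi_j|$ to the unit sphere has Jacobian $|\langle\mathbf{n}(\lambda),\lambda-\xi_j\rangle|\,|\lambda-\xi_j|^{-r}$. Integrating (\ref{jensen}) over $u$ and using the area formula, we obtain
\begin{equation*}
\int_Z\frac{|\langle\mathbf{n}(\lambda),\lambda-\xi_j\rangle|}{|\lambda-\xi_j|^r}\,e^{-\frac\pi2\|\lambda-\xi_j\|_\rho}\,d\omega(\lambda)<\infty\qquad(0\le j\le r).
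\end{equation*}
Here $|\lambda-\xi_j|\le C(1+|\lambda|)$ and $\|\lambda-\xi_j\|_\rho\le\|\lambda\|_\rho+C$. By affine independence,
\begin{equation*}
\sum_{j=0}^r|\langle\mathbf{n}(\lambda),\lambda-\xi_j\rangle|\ge\max_j|\langle\mathbf{n}(\lambda),\xi_j-\xi_0\rangle|\ge c .
\end{equation*}
Summing over $j$ shows that the integral in (\ref{areacond}) is finite. This proves the first assertion.

For the second, let $0<\beta<\beta'<\pi/2$. Take a kernel whose spectrum is the union of the spheres of radii $t_j=(|\rho|/\beta')\log j$, $j\ge2$. Then
\begin{equation*}
\sum_je^{-\pi t_j/(2|\rho|)}=\sum_jj^{-\pi/(2\beta')}<\infty,
\end{equation*}
so $k$ is not $\mathcal{C}_0$-universal, by Theorem \ref{blaschke}. The part of the $j$-th sphere within distance $1$ of $t_jv$ has $\omega$-measure at least $c$, and $\|\lambda\|_\rho\le t_j/|\rho|+C$ on it. With $\beta$ in place of $\pi/2$, the integral in (\ref{areacond}) is therefore at least $c\sum_j(\log j)^{-r}j^{-\beta/\beta'}=\infty$. \qed
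\end{proof}

\end{document}
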